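\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\title{\LARGE \bf Worst-case deadlines for signaling in multi-hop sensor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One sensor of a network must decide a binary hypothesis. The observations of all sensors are conditionally independent and identically distributed, with finite Kullback--Leibler divergences between the hypotheses. Each sensor sends one bit to its neighbors, once, and then becomes inactive. All sensors must stop by a deadline $T$. The moment at which a sensor stops is itself informative, so a long deadline lets the network approach the error exponent of a centralized detector. We ask how long the deadline must be, in the worst case, when every sensor is within $h$ hops of the one that decides. As $h\to\infty$, the answer is shown to be of order $h^2$ over all networks, and of order $h^2/\log h$ over networks with in-degree at most a fixed $d\ge2$. If $T$ grows faster than the relevant order, every network in the class attains the centralized Chernoff exponent. If $T$ grows more slowly, then on complete trees in the class every strategy obtains a vanishing fraction of that exponent. The converse allows different rules at different sensors and arbitrary inferences from silence.
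\end{abstract}

\section{Introduction}
In decentralized detection, evidence collected at many places is compressed on its way to a decision maker \cite{Tsitsiklis}. The effect of this compression is best understood in \emph{static} problems, where messages are sent on a fixed schedule. On trees of bounded height the Bayesian error probability decays exponentially in the number of sensors, in general with a smaller exponent than on a star \cite{Tay}. On deep trees the loss is more severe. Kanoria and Montanari \cite{KM} consider a $d$-ary tree of height $h$ with one finite-valued observation at each leaf. They show that with one-bit messages the error probability is at least $\exp(-O(((d+1)/2)^h))$, although there are $d^h$ observations. For sufficiently accurate binary observations they also give a scheme with $m$-valued messages whose exponent loses a factor $1-1/m$ per level. Further rates for such trees are found in \cite{Zhang}.

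In \emph{sequential} problems a sensor chooses when to send its bit. Nayyar and Teneketzis \cite{NT} formulated such a problem on an arbitrary directed graph with a finite horizon, extending their earlier work \cite{NT11}. They pointed out that a sensor which has not yet stopped is \emph{signaling} to its neighbors, and that this information can be relayed over several hops. They proved that a best response to any strategies of the other sensors is described by four thresholds on the sensor's belief, which depend on time and on the messages received. Their result gives the form of optimal strategies and leaves their performance open. That time can be traded for transmissions is known from other settings, such as function computation \cite{FO} and single-hop sequential detection \cite{YW}.

Signaling can remove the loss suffered by static networks, since a sensor can encode a real number in its stopping time. However, all sensors on a route draw on the same $T$ instants, and a sensor that waits to hear a neighbor gives up instants that it could have used for its own signal. This leads to the question of the present paper: \emph{how long must the horizon be for signaling to recover the centralized error exponent?}

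\subsection{Contributions}
We answer the question in the worst case over networks of radius $h\to\infty$, for conditionally i.i.d.\ observations with finite divergences and with the error probability as the only cost.
\begin{enumerate}
\item The centralized exponent is attained on every network if $T/h^2\to\infty$. On networks of bounded in-degree it is attained if $T\log h/h^2\to\infty$ (Theorem~\ref{thm:ach}).
\item Both orders are optimal. On the complete $d$-ary tree only a vanishing fraction of the centralized exponent is attainable if $d\ge2$ is fixed and $T=o(h^2/\log h)$, or if $d\ge h$ and $T=o(h^2)$ (Theorem~\ref{thm:conv}).
\end{enumerate}
The sufficiency of $h^2$ is elementary: one rounds averages level by level, much as in \cite{KM}, and gives each level its own block of time. The gain of $\log h$ and the two converses are the main results. The converses cannot be obtained by counting messages. A sensor has $2T$ possible messages, and a static network with an alphabet of that size attains the centralized exponent as soon as $T/h\to\infty$. The obstruction comes from the order in which messages are sent.

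Three ingredients of the converse have precedents. Pairs of error exponents are propagated up a tree in \cite{KM}. A potential that measures accumulated rounding loss is used for approximate counting in \cite{Wang}. Lemma~\ref{lem:gain} rests on an inequality of van Hintum, Spink and Tiba \cite{HST}.

\subsection{Organization}
Section~\ref{sec:PF} states the problem. Section~\ref{sec:ach} constructs the strategies. Section~\ref{sec:profiles} associates with each sensor a function that records the exponents of its messages, and Section~\ref{sec:conv} uses these functions to prove the converse. Section~\ref{sec:con} concludes. The lemmas are proved in the appendices.

\subsection{Notation}
$\PP_i$ and $\EE_i$ denote probability and expectation given $H=i$. Logarithms are natural unless a base is shown. $|A|$ is the cardinality of a set of sensors or the Lebesgue measure of a set of real numbers. When a sensor $p$ of a tree is understood, $\avg{z_v}$ is the average of $z_v$ over the children $v$ of $p$.

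\section{Problem formulation}\label{sec:PF}
The hypothesis $H\in\{0,1\}$ has a fixed prior that gives positive probability to both values. There are $N$ sensors and a deadline $T$. At each of the times $1,\dots,n$, where $1\le n\le T$, an observation with density $f_H$ is available to each sensor. There are no informative observations after time $n$. Thus $n=1$ describes a single measurement and $n=T$ describes sensors that measure for as long as they are active. Given $H$, all observations are independent. The densities are fixed and satisfy
\[
0<K:=\max\{D(f_0\|f_1),D(f_1\|f_0)\}<\infty .
\]

\subsection{Communication and Decision Model}
We use the model of \cite{NT}. The sensors are the vertices of a directed graph. At time $t$ an active sensor either stays silent or stops and sends a bit along its outgoing edges. Its choice is a function of its own observations up to time $t$ and of the actions of its in-neighbors up to time $t-1$. Every sensor stops exactly once, no later than $T$. Its \emph{message} is the pair $s$ formed by its stopping time $\tau(s)$ and its bit.

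One sensor $o$, the \emph{root}, can be reached from every other sensor by a directed path. The \emph{radius} $h$ is the largest distance from a sensor to the root.

\subsection{System Cost}
There is no operational cost, and the terminal cost is $1$ if the root's bit differs from $H$ and $0$ otherwise. Let $P^*$ be the infimum of the error probability over all strategies. Randomization would not lower $P^*$, since the random seeds can be fixed. Define the \emph{efficiency} by
\[
\mathcal{E}:=\frac{-\log P^*}{nNC},\qquad C:=-\min_{0\le\alpha\le1}\log\int f_0^{1-\alpha}f_1^{\alpha}.
\]
We consider sequences of instances with $h\to\infty$, in which the graph, $n$ and $T$ may all vary. By Chernoff's theorem \cite{Chernoff}, the best test based on all $nN$ observations errs with probability $\exp(-(1+o(1))nNC)$. Hence $\limsup\mathcal{E}\le1$.

\subsection{Special Cases}
On a \emph{line}, each sensor can add its quantized evidence to a running total by delaying its transmission, and a fixed accuracy per sensor takes time $O(h)$. The difficulty arises when routes merge. In the \emph{complete $d$-ary tree} of height $h$, every non-leaf sensor hears $d$ children and every leaf is at distance $h$ from the root. These trees will turn out to be the worst networks.

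\section{Strategies that attain the centralized exponent}\label{sec:ach}
The strategies are based on a deterministic procedure for averaging.

\begin{lemma}\label{lem:avg}
Let $0<\varepsilon<1$, and suppose that each sensor $v$ holds a number $\xi_v\in[0,1]$ at time $1$. For all $h$ larger than an absolute constant, there are strategies under which the root learns $\frac1N\sum_v\xi_v$ to within $\varepsilon$ and all sensors stop by time $O(T_0/\varepsilon)$, where the implied constant is absolute and
\[
T_0:=h\min\Big\{h,\ \frac{h+\log N}{\log h}\Big\}.
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:avg}. \end{proof}

\begin{theorem}\label{thm:ach}
For any sequence of networks with $h\to\infty$ and $T/T_0\to\infty$, we have $\mathcal{E}\to1$. In particular, this holds if $T/h^2\to\infty$, and it holds if the in-degrees are bounded and $T\log h/h^2\to\infty$.
\end{theorem}
\begin{proof}
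Fix a small $\varepsilon>0$ and let $\alpha$ attain the minimum in the definition of $C$. Let $Z$ be the log-likelihood ratio $\log(f_1/f_0)$ of one observation, clipped to $[-R,R]$. By dominated convergence we can fix $R\ge1$ such that $\EE_0e^{\alpha Z}$ and $\EE_1e^{-(1-\alpha)Z}$ are both at most $e^{-C+\varepsilon}$.

The procedure of Lemma~\ref{lem:avg} with accuracy $\varepsilon/(2R)$ takes time $T'=o(T)$. Put $n'=\min\{n,T-T'\}$, so that $n'/n\to1$. Each sensor averages its first $n'$ values of $Z$ and rescales the result to $[0,1]$. The procedure starts at time $n'+1$. The root thereby estimates the sum $\Lambda$ of all $n'N$ values to within $\varepsilon n'N$, and it decides $1$ if the estimate is nonnegative. An error requires $\Lambda\ge-\varepsilon n'N$ when $H=0$ and $\Lambda\le\varepsilon n'N$ when $H=1$. By Markov's inequality each event has conditional probability at most $\exp(-n'N(C-2\varepsilon))$. Since $\varepsilon$ is arbitrary, $\mathcal{E}\to1$. For bounded in-degrees, $\log N=O(h)$ and so $T_0=O(h^2/\log h)$.
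\end{proof}

\emph{Discussion:} Rounding errors accumulate over $h$ hops, so each sensor needs about $h$ time slots to express its average. Disjoint blocks of slots give $h^2$. To do better, the procedure lets the blocks of about $\log h$ successive levels overlap. A sensor may then hear a child only after its own slot has passed, in which case it sends a coarser number later. This can start only where a child's number is well above its parent's average. Such disagreements use up variance, and the total variance available on all levels together is bounded.

\section{Exponent profiles}\label{sec:profiles}
In this section and the next, the network is the complete $d$-ary tree of height $h$, with $d\ge2$, and the strategies are fixed arbitrarily. Only messages of positive probability are considered. They are the same under both hypotheses because $K<\infty$. Put
\[
\mu:=\int\min(f_0,f_1)>0,\qquad \kappa:=\log(4T)+n\log(1/\mu).
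\]

\begin{definition}
For a message $s$ of a sensor at height $j$ (leaves have height $0$), let
\[
a^i(s):=\frac{\kappa-\log\PP_i(s)}{nd^{\,j}},\quad i=0,1,\qquad
e_s(x):=\max\{a^0(s)-x,\ a^1(s)+x\}.
\]
The \emph{profile} of a sensor $v$ is $F_v(x):=\min_s e_s(x)$, the minimum being over the messages of $v$. A message $s$ of $p$ \emph{absorbs} a tuple $(s_v)$ of messages of its children if $a^i(s)\le\avg{a^i(s_v)}$ for $i=0,1$.
\end{definition}

The next lemma expresses causality. If some children are silent until time $t$, their parent must either wait for them or act in the same way whatever they were going to say.

\begin{lemma}\label{lem:causal}
Let $S$ be a set of children of $p$ and let $1\le t\le T$. Fix a message $s_v$ for each child $v\notin S$, and consider all ways of completing the tuple with $\tau(s_v)\ge t$ for $v\in S$. At least one of the following holds.
\begin{enumerate}[(a)]
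\item Each such tuple is absorbed by some message $s$ of $p$ with $\tau(s)\ge t$.
\item A single message of $p$ absorbs all such tuples.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:causal}. \end{proof}

If $s$ absorbs $(s_v)$, then for all real $x_v$,
\begin{equation}\label{eq:absorb}
e_s(\avg{x_v})\le\avg{e_{s_v}(x_v)}.
\end{equation}
By Lemma~\ref{lem:causal} with $t=1$, every tuple is absorbed by some message. Therefore
\begin{equation}\label{eq:sub}
F_p(\avg{x_v})\le\avg{F_v(x_v)}.
\end{equation}

For a function $f$ on a compact interval $I$, let $G_I(f)$ be the area between $f$ and its lower convex envelope on $I$. Inequality \eqref{eq:sub} forces a loss whenever the children's profiles are not convex.

\begin{lemma}\label{lem:gain}
Let $\Phi_p$ and $\Phi_v$, for the $d\ge2$ children $v$ of $p$, be continuous piecewise affine functions on $I$ such that $\Phi_p(\avg{x_v})\le\avg{\Phi_v(x_v)}$ for all $x_v\in I$. Then
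\[
\avg{G_I(\Phi_v)}\le3\int_I\big(\avg{\Phi_v}-\Phi_p\big).
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:causal}. \end{proof}

The \emph{descent} from a sensor $u$ is the random path $V_0=u,V_1,\dots$ in which $V_{i+1}$ is a uniformly chosen child of $V_i$. If the efficiency does not vanish, there is a long stretch of the tree on which most profiles are close to a common line.

\begin{lemma}\label{lem:window}
Consider a sequence of trees and strategies with $h\to\infty$, $T\le h^2$, and error probability at most $\exp(-3\varepsilon nd^h)$ for a fixed $\varepsilon>0$. The degree $d$ may vary. Let $\lambda>0$ be fixed and let $L=o(h)$ be positive integers. Along a subsequence, there exist
\begin{itemize}
\item a compact interval $W$ of length $\omega>0$ and an affine function $\ell$ with $\gamma:=1-|\ell'|>0$, both independent of $h$, and
\item sensors $u$ of height at least $3h/4$,
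\end{itemize}
such that, with $\eta:=\lambda\gamma\omega$, the descent from $u$ satisfies
\begin{equation}\label{eq:good}
\PP\big(|F_{V_i}-\ell|\le\eta\text{ on $W$ for all }0\le i\le L\big)\to1 .
\end{equation}
The profiles of $u$ and of its descendants within $L$ levels are uniformly bounded on $W$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:window}. \end{proof}

\section{Lower bounds on the deadline}\label{sec:conv}
We work in the situation provided by Lemma~\ref{lem:window}, with $\lambda\le10^{-4}$. In this section and in Appendices~\ref{app:wait}--\ref{app:large}, \emph{we subtract $\ell$ from every $e_s$ and $F_v$ and keep the same symbols.} Inequalities \eqref{eq:absorb} and \eqref{eq:sub} are unaffected. Now $e_s=\max\{e_s^0,e_s^1\}$, where
\[
e^0_s(x)=a^0(s)-x-\ell(x),\qquad e^1_s(x)=a^1(s)+x-\ell(x)
\]
have slopes in $[-2,-\gamma]$ and $[\gamma,2]$ respectively.

\begin{definition}
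A sensor $v$ is \emph{good} if $|F_v|\le\eta$ on $W$. A message $s$ \emph{covers} $x\in W$ if $e_s(x)\le2\eta$. Let $X_v(t)$ be the set of points covered by messages of $v$ with $\tau(s)\ge t$. The \emph{frontier} of a good sensor $v$ is
\[
t_v:=\max\{t:|X_v(t)|\ge\omega/2\}.
\]
\end{definition}

For a good sensor $X_v(1)=W$, so $1\le t_v\le T$. Before its frontier a sensor may still say very different things, so ignoring it is costly. Its messages after the frontier cover less than half of $W$. The two parts of the next lemma let us exploit these two facts. Let $W^\circ$ be the set of points of $W$ at distance at least $\omega/16$ from both ends.

\begin{lemma}\label{lem:wait}
\begin{enumerate}[(i)]
\item Let $S$ be a nonempty set of good children of $p$, all with $t_v\ge t$, and let $\theta=|S|/d$. Let $(s_v)$ be a tuple with $\tau(s_v)\ge t$ for $v\in S$. Either the tuple is absorbed by a message of $p$ with time at least $t$, or there are points $x_v\in W$, $v\in S$, such that for all choices of $x_v\in W$, $v\notin S$,
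\begin{equation}\label{eq:penalty}
F_p(\avg{x_v})\le\theta\Big(2\eta-\frac{\gamma\omega}4\Big)+\frac1d\sum_{v\notin S}e_{s_v}(x_v).
\end{equation}
\item Let $g$ be convex on $W$ with $|g|\le2\eta$. Then $g$ is $(64\eta/\omega)$-Lipschitz on $W^\circ$, and for every message $s$ and every $y>0$,
\[
|\{x\in W^\circ:0\le e_s(x)-g(x)\le y\}|\le4y/\gamma .
\]
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:wait}. \end{proof}

The frontier must therefore advance quickly from a sensor to its ancestors, which gives the following bounds. In both lemmas, $c>0$ is independent of $h$ and $h$ is sufficiently large.

\begin{lemma}\label{lem:fixed}
If $d$ is fixed, $\lambda=10^{-4}/d$ and $L\ge\sqrt h$, then $T\ge cL^2/\log h$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:fixed}. \end{proof}

\begin{lemma}\label{lem:large}
If $d\ge h$, $\lambda=10^{-4}$ and $L\ge\sqrt h$, then $T\ge cL^2$.
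\end{lemma}
\begin{proof} See Appendix~\ref{app:large}. \end{proof}

\begin{theorem}\label{thm:conv}
On complete $d$-ary trees of height $h\to\infty$, we have $\mathcal{E}\to0$ in each of the following cases:
\begin{enumerate}[(i)]
\item $d\ge2$ is fixed and $T=o(h^2/\log h)$;
\item $d\ge h$ and $T=o(h^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose not. Since $N\ge d^h$, there are $\varepsilon>0$ and a subsequence along which some strategies have error probability at most $\exp(-3\varepsilon nd^h)$. Let $\delta=T\log h/h^2$ in case (i) and $\delta=T/h^2$ in case (ii), so that $\delta\to0$. Put $L=\lceil\max\{\sqrt h,\delta^{1/4}h\}\rceil=o(h)$. Apply Lemma~\ref{lem:window} with the appropriate $\lambda$, and then Lemma~\ref{lem:fixed} or Lemma~\ref{lem:large}. In either case $T\ge c\,\delta^{-1/2}T$ along a further subsequence, which is impossible.
\end{proof}

\section{Discussion and Conclusions}\label{sec:con}
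For conditionally i.i.d.\ observations with finite divergences, one transmission per sensor is enough to attain the centralized exponent on any network in which all sensors can reach the root. The price is time. Theorems~\ref{thm:ach} and~\ref{thm:conv} show that the worst-case price is of order $h^2$ in general and of order $h^2/\log h$ for bounded in-degree, although a message crosses the network in $h$ steps. On complete trees of the corresponding degrees, the efficiency passes from $0$ to $1$ at these scales, whether the sensors measure once or continually.

The logarithm has the same origin in both directions. With bounded degree, a delay at one sensor needs about $\log h$ hops to affect a subtree that is polynomially larger in $h$. The strategies of Section~\ref{sec:ach} restore the schedule before this happens, and the converse shows that a large amount of time must be spent that often. In those strategies every sensor waits for all its children in a spanning tree. So acting on the silence of a child does not improve the order of the worst-case deadline.

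Two questions remain. We have not determined the limiting efficiency when $T$ is a constant multiple of the critical order. Also, for trees with $d\to\infty$ and $d=o(h)$, Theorem~\ref{thm:ach} gives the sufficient order $h^2\log d/\log h$, and we have not proved a matching converse.

\appendices

\section{Proof of Lemma~\ref{lem:avg}}\label{app:avg}
Keep only the edges of a shortest-path tree directed towards the root. Let $N_v$ be the number of sensors in the subtree of $v$, and let $j_v$ be $h$ minus the distance from $v$ to the root. Each sensor $p$ waits for all its children and reads a number $x_v\in[0,1]$ from the stopping time of each child $v$. It forms
\[
y_p=\frac1{N_p}\Big(\xi_p+\sum_{v\text{ child of }p}N_vx_v\Big),
\]
rounds $y_p$ down to a number $x_p$, and encodes $x_p$ in its own stopping time. By telescoping, and because each sensor lies in at most $h+1$ subtrees,
\begin{equation}\label{eq:tele}
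\sum_v\xi_v-Nx_o=\sum_pN_p(y_p-x_p),\qquad \sum_pN_p\le(h+1)N .
\end{equation}

\textbf{Step 1: Disjoint blocks.} Let $q=\lceil(h+1)/\varepsilon\rceil$. Let $p$ stop at time $(q+1)j_p+1+\lfloor qy_p\rfloor$, with $x_p=\lfloor qy_p\rfloor/q$. Children stop before their parents, the error is at most $\varepsilon$ by \eqref{eq:tele}, and the time used is $O(h^2/\varepsilon)$. It remains to obtain the second bound in the definition of $T_0$.

\textbf{Step 2: Overlapping blocks.} Now put $k=\lceil\frac12\log_2h\rceil$ and $q=\lceil2h/(\varepsilon k)\rceil$. Define the \emph{rank} and the starting time of $v$ by
\[
\rho_v=\Big\lfloor\frac{j_v+\log_2N_v}{k}\Big\rfloor,\qquad \beta_v=1+(q+1)j_v+(kq+1)\rho_v .
\]
Sensor $v$ has \emph{fine} slots $\beta_v+i$, for $0\le i\le kq$, which stand for $x_v=i/(kq)$. It has \emph{coarse} slots $\beta_v+kq+1+i$, for $0\le i\le q$, which stand for $x_v=i/q$. If $v$ is a child of $p$, then $\rho_p\ge\rho_v$ and $\beta_p\ge\beta_v+q+1$, so all slots of $v$ precede the coarse slots of $p$. If $\rho_p>\rho_v$, they also precede the fine slots of $p$.

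Sensor $p$ uses the fine slot with $i=\lfloor kqy_p\rfloor$ if all its children stop before that slot. Otherwise we call $p$ \emph{late}, and it uses the coarse slot with $i=\lfloor qy_p\rfloor$. This rule is causal: once $p$ has heard its last child, it knows $y_p$ and can tell whether the fine slot has passed. All slots occur by time
\[
O\big(q(h+\log N)\big)=O\Big(\frac{h(h+\log N)}{\varepsilon\log h}\Big).
\]

\textbf{Step 3: Late sensors have small total weight.} Call a child $v$ of $p$ an \emph{outlier} if $x_v-y_p>1/k$. Since $y_p$ is a weighted mean and $0\le x_p\le y_p$,
\[
\sum_{v\text{ child of }p}N_v(x_v-y_p)^2\le\xi_p^2+\sum_{v\text{ child of }p}N_vx_v^2-N_px_p^2 .
\]
Summed over $p$, the right side telescopes to at most $N$. Hence the sum of $N_v$ over all outliers is at most $k^2N$.

If $p$ is late, some child $v$ stopped at or after time $\beta_p+\lfloor kqy_p\rfloor$, and so $\rho_v=\rho_p$. Either $v$ is late as well, or $kqx_v\ge q+1+\lfloor kqy_p\rfloor$ and $v$ is an outlier. Leaves are never late. Thus every late sensor has an outlier of its own rank among its proper descendants.

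If $p$ is $i\ge1$ levels above $v$ and has the same rank, then $i+\log_2(N_p/N_v)<k$, that is, $N_p<2^{k-i}N_v$. Summing over $i$ and over the outliers gives $\sum_{p\text{ late}}N_p\le2^kk^2N$. By \eqref{eq:tele}, the error of $x_o$ is at most
\[
\frac{h+1}{kq}+\frac{2^kk^2}{q}=\frac{h+1+2^kk^3}{kq}.
\]
Since $2^k\le2\sqrt h$, this is at most $2h/(kq)\le\varepsilon$ for large $h$. \qed

\section{Proofs of Lemmas~\ref{lem:causal} and~\ref{lem:gain}}\label{app:causal}
\begin{proof}[Proof of Lemma~\ref{lem:causal}]
Let $\nu$ be the $n$-fold product of the measure with density $\min(f_0,f_1)$. It has mass $\mu^n$ and lies below the law of the observations of $p$ under either hypothesis. Suppose that $p$ answers a tuple $(s_v)$ with $s$ on a set of its own observation sequences of $\nu$-measure at least $\mu^n/(4T)=e^{-\kappa}$. Given $H$, the children's messages and the observations of $p$ are independent, so $\PP_i(s)\ge e^{-\kappa}\prod_v\PP_i(s_v)$. As $d\ge2$,
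\[
\kappa-\log\PP_i(s)\le\sum_v\big(\kappa-\log\PP_i(s_v)\big),\qquad i=0,1,
\]
which means that $s$ absorbs the tuple.

All the tuples in the lemma look the same to $p$ before time $t$. Hence the set $A$ of observation sequences on which $p$ stops before $t$ is the same for all of them, and so is the message sent on each sequence in $A$. There are at most $2T$ messages. If $\nu(A)\ge\mu^n/2$, one message is sent on a subset of $A$ of measure at least $e^{-\kappa}$, and (b) holds. Otherwise, applying the same argument to the complement of $A$, for each tuple separately, gives (a).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
For continuous piecewise affine $f,g$ on $I$, let $(f\square g)(x)$ be the minimum of $(f(y)+g(z))/2$ over $y,z\in I$ with $y+z=2x$. Then
\begin{equation}\label{eq:HST}
2\int_If\square g\le\int_If+\int_Ig-G_I(f).
\end{equation}
This is the one-dimensional case of \cite[Theorem 1.5]{HST}, with signs reversed. To see it, take a maximal interval $[y_0,y_1]$ on which the convex envelope of $f$ is affine. The envelope equals $f$ at $y_0$ and $y_1$. Use $y=y_0$ for $x$ in the left half and $y=y_1$ for $x$ in the right half, integrate, and sum over these intervals.

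Number the children so that $G_I(\Phi_1)\ge\dots\ge G_I(\Phi_d)$. By hypothesis, $d\,\Phi_p\le2(\Phi_1\square\Phi_2)+2(\Phi_3\square\Phi_4)+\cdots$, with a final term $\Phi_d$ if $d$ is odd. By \eqref{eq:HST},
\[
\sum_v\int_I\Phi_v-d\int_I\Phi_p\ \ge\sum_{i\le d/2}G_I(\Phi_{2i-1})\ \ge\ \frac13\sum_vG_I(\Phi_v).\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:window}}\label{app:window}
\textbf{Step 1: Bounds on the profiles.} Every profile is $1$-Lipschitz and satisfies $F_v(x)\ge|x|$. Let $v$ have height $j\ge h/2$. Since $T\le h^2$, we have $\kappa/(nd^j)=o(1)$ uniformly in $v$. The message of $v$ has entropy at most $\log 2T$. It is a function of at most $2nd^j$ observations, so the divergences between its two laws are at most $2nd^jK$. Therefore $\EE_0a^0=o(1)$ and $\EE_0a^1\le2K+o(1)$. By Markov's inequality, some message has both $a^0=o(1)$ and $a^1\le6K+o(1)$. The same holds with the hypotheses exchanged. With $B=3K$ and $I=[-B,B]$, it follows that for large $h$
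\[
F_v(\pm B)=B+o(1),\qquad 0\le F_v\le3B\ \text{ on }I .
\]
Every message of the root is an error under one of the hypotheses, so $F_o(0)=\min_s\max\{a^0(s),a^1(s)\}\ge2\varepsilon$ for large $h$.

\textbf{Step 2: Choice of $u$.} By \eqref{eq:sub}, for each $x$ the profile at $x$ is a nonnegative submartingale along any descent, and hence so is its square. For a sensor $u$ with descent $(V_i)$, put
\[
\Delta(u)=G_I(F_u)+\Big(\EE\int_IF_{V_L}^2-\int_IF_u^2\Big).
\]
Both terms are nonnegative. Let $(R_i)$ be the descent from the root. By Lemma~\ref{lem:gain} and Step~1, $\sum_{1\le i\le h/4}\EE\,G_I(F_{R_i})=O(1)$. The expectations of the second terms telescope to $O(L)$. So $\EE\Delta(R_i)=O(L/h)=o(1)$ for some $i\le h/4$. For this $i$ we also have $\EE F_{R_i}(0)\ge2\varepsilon$, and hence $\PP(F_{R_i}(0)\ge\varepsilon)\ge\varepsilon/(3B)$. We can therefore choose $u$ at depth $i$ with $F_u(0)\ge\varepsilon$ and $\Delta(u)=o(1)$.

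By the Arzel\`a--Ascoli theorem, $F_u$ converges uniformly on $I$ to a $1$-Lipschitz function $\varphi$ along a subsequence. This function is convex because $G_I(F_u)\to0$. It satisfies $\varphi(\pm B)=B$ and $\varphi(0)\ge\varepsilon$.

\textbf{Step 3: The descent stays near $\varphi$.} Fix $\zeta>0$. Let $\sigma$ be the first $i\le L$ with $\max_I|F_{V_i}-F_u|>\zeta$, or $L$ if there is none. Optional stopping gives, for each $x$,
\[
\EE\big(F_{V_\sigma}(x)-F_u(x)\big)^2\le\EE F_{V_\sigma}(x)^2-F_u(x)^2\le\EE F_{V_L}(x)^2-F_u(x)^2 .
\]
Thus $\EE\int_I(F_{V_\sigma}-F_u)^2\le\Delta(u)\to0$. If a $2$-Lipschitz function exceeds $\zeta$ in absolute value somewhere on $I$, the integral of its square is at least a positive constant depending only on $\zeta$ and $B$. It follows that $\max_{i\le L}\max_I|F_{V_i}-\varphi|\to0$ in probability.

\textbf{Step 4: Choice of $W$.} If $|\varphi'|=1$ almost everywhere, convexity and $\varphi(\pm B)=B$ would force $\varphi(x)=|x|$, contrary to $\varphi(0)>0$. So $\varphi$ is differentiable at some interior point $x_0$ with $|\varphi'(x_0)|<1$. Let $\ell$ be the tangent there. For small enough $\omega$, the interval $W=[x_0,x_0+\omega]$ lies in $I$ and $|\varphi-\ell|\le\lambda\gamma\omega/2$ on $W$. Step~3 now gives \eqref{eq:good}, and Step~1 gives the uniform bound. \qed

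\section{Proof of Lemma~\ref{lem:wait}}\label{app:wait}
(i) For $v\in S$ the set $X_v(t)$ is compact and has measure at least $\omega/2$. So $v$ has messages $s'_v,s''_v$ with times at least $t$ that cover points $x'_v,x''_v$ with $x''_v-x'_v\ge\omega/2$. Let $x_v$ be the midpoint. The bounds on the slopes give
\[
e^0_{s'_v}(x_v)\le2\eta-\gamma\omega/4,\qquad e^1_{s''_v}(x_v)\le2\eta-\gamma\omega/4 .
\]
If the first alternative fails, Lemma~\ref{lem:causal} provides one message $s$ that absorbs both the tuple completed by $(s'_v)_{v\in S}$ and the tuple completed by $(s''_v)_{v\in S}$. The first tuple bounds $e^0_s(\avg{x_v})$ by the right side of \eqref{eq:penalty}. The second does the same for $e^1_s(\avg{x_v})$.

(ii) By convexity, the slopes of $g$ on $W^\circ$ are at most $4\eta/(\omega/16)=64\lambda\gamma\le\gamma/2$ in absolute value. So $W^\circ$ splits into at most two intervals, on each of which $e_s-g$ is monotone with slope at least $\gamma/2$ in absolute value. Each contributes measure at most $2y/\gamma$. \qed

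\section{Proof of Lemma~\ref{lem:fixed}}\label{app:fixed}
We restrict a sparse random set of sensors to late messages. This barely changes most profiles, but it confines most sensors to the time slots just before their frontiers. Lemma~\ref{lem:gain} then shows that there must be many such slots.

Define a subtree $\mathcal T$ as follows. It contains $u$, which is good for large $h$. A member is \emph{inner} if it is fewer than $L$ levels below $u$ and all its children are good, and the children of inner members are members. Whenever the descent reaches a sensor with a child that is not good, it moves to such a child with probability at least $1/d$. Hence \eqref{eq:good} implies
\begin{equation}\label{eq:inT}
\PP(V_L\in\mathcal T)\to1 .
\end{equation}

\textbf{Step 1: Inner sensors wait.} Call a message \emph{tight} if it covers some point. Let $p$ be inner, let $w$ be a child of $p$, and let $t\le t_w$. We claim that
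\begin{quote}
($*$) every tuple $(s_v)$ of tight messages with $\tau(s_w)\ge t$ is absorbed by a tight message of $p$ with time at least $t$.
\end{quote}
Apply Lemma~\ref{lem:wait}(i) with $S=\{w\}$, taking for $x_v$, $v\ne w$, a point covered by $s_v$. The right side of \eqref{eq:penalty} is then at most $2\eta-\gamma\omega/(4d)<-\eta$. Since $p$ is good, the first alternative must hold. The absorbing message is tight by \eqref{eq:absorb}.

Now take $t=t_w$ and a message $s_w$ with time at least $t_w$ that covers a point $x_w$. For any $x\in W$, let the other children use messages that cover $x$. By ($*$) and \eqref{eq:absorb}, $X_p(t_w)$ contains $(x_w+(d-1)x)/d$. These points fill an interval of length at least $\omega/2$. Thus
\begin{equation}\label{eq:mono}
t_p\ge t_w\quad\text{for every child $w$ of an inner sensor $p$.}
\end{equation}

\textbf{Step 2: Marks.} Let $k=\lceil\log_dh\rceil$, so that $k\le L/2$ for large $h$. Every sensor $v$ that is between $0$ and $L-k$ levels below $u$ picks a uniformly random descendant $m(v)$ exactly $k$ levels below itself, independently of the descent. The picked sensors are \emph{marked}. Each sensor is marked with probability at most $d^{-k}\le1/h$.

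For $v\in\mathcal T$, let $r_v$ be the largest frontier of a marked member of $\mathcal T$ in the subtree of $v$, including $v$ itself. Put $r_v=1$ if there is none. By \eqref{eq:mono}, $r_v\le t_v$. For $x\in W$ define
\[
\Phi_v(x)=\min\{e_s(x): s\text{ is a tight message of $v$ with }\tau(s)\ge r_v\}.
\]
The set is nonempty, and $-\eta\le\Phi_v\le2\eta+2\omega\le3\omega$. If $v$ is neither marked nor inner, then $r_v=1$ and $\Phi_v=F_v$ on $W$. If $p$ is inner and unmarked, then $r_p=r_w\le t_w$ for some child $w$, and ($*$) gives
\begin{equation}\label{eq:Phi}
\Phi_p(\avg{x_v})\le\avg{\Phi_v(x_v)}\qquad\text{for all }x_v\in W .
\end{equation}

\textbf{Step 3: The marks cost little.} Let $z_v=\max_W(\Phi_v-\eta)^+$. Then $z_v\le3\omega$ always, $z_v=0$ if $v$ is neither marked nor inner, and $z_p\le\avg{z_v}$ if $p$ is inner and unmarked. Induction up $\mathcal T$ gives $\EE z_v\le3\omega(L+1)/h=o(1)$. Therefore
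\begin{equation}\label{eq:near}
\PP(\Phi_v\le2\eta\text{ on }W)\to1\quad\text{uniformly in }v\in\mathcal T .
\end{equation}
Next, by \eqref{eq:Phi}, Lemma~\ref{lem:gain} and the bounds on $\Phi$, every inner $p$ satisfies
\[
\avg{G_W(\Phi_v)}\le3\int_W\big(\avg{\Phi_v}-\Phi_p\big)+O(1)\,\mathbf 1\{p\text{ is marked}\}.
\]
Sum this along the descent up to its first sensor that is not inner, and take expectations. The integrals telescope, and the expected number of marks on the descent is at most $L/h$. So
\begin{equation}\label{eq:budget}
\sum_{i=1}^L\EE\big[G_W(\Phi_{V_i});\,V_i\in\mathcal T\big]=O(1).
\end{equation}

\textbf{Step 4: Few slots force a large area.} We show that if $\Phi_v\le2\eta$ on $W$, then
\begin{equation}\label{eq:few}
G_W(\Phi_v)\ge\frac{\gamma\omega^2}{256\,M},\qquad M:=t_v-r_v+1 .
\end{equation}
Let $g$ be the convex envelope of $\Phi_v$ on $W$, so that $|g|\le2\eta$. The set $W^\circ\setminus X_v(t_v+1)$ has measure at least $3\omega/8$. At each of its points, the message attaining $\Phi_v$ covers that point, so its time lies in $[r_v,t_v]$. There are at most $2M$ such messages. Take $y=\gamma\omega/(64M)$ in Lemma~\ref{lem:wait}(ii). The part of the set on which $\Phi_v-g\le y$ has measure at most $2M\cdot4y/\gamma=\omega/8$. Hence $\Phi_v-g>y$ on a set of measure at least $\omega/4$, which proves \eqref{eq:few}.

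\textbf{Step 5: Conclusion.} By \eqref{eq:mono}, the frontier is nonincreasing along the descent while it stays in $\mathcal T$. Thus
\[
\sum_{i=1}^{L-k}(t_{V_i}-t_{V_{i+k}})\,\mathbf 1\{V_{i+k}\in\mathcal T\}\le kT,
\]
and the terms are nonnegative. Choose $i$ uniformly from $\{1,\dots,L-k\}$, independently of everything else. By Markov's inequality and \eqref{eq:inT}, with probability at least $3/4-o(1)$ we have $V_{i+k}\in\mathcal T$ and $t_{V_i}-t_{V_{i+k}}\le8kT/L$.

The pair $(V_i,m(V_i))$ has the same law as $(V_i,V_{i+k})$. Moreover, if $m(V_i)\in\mathcal T$, then $V_i\in\mathcal T$ and $r_{V_i}\ge t_{m(V_i)}$. Together with \eqref{eq:near}, this shows that with probability at least $1/2$, inequality \eqref{eq:few} applies to $V_i$ with $M\le1+8kT/L$. By \eqref{eq:budget},
\[
\frac{L-k}{1+8kT/L}=O(1).
\]
Since $L\to\infty$ and $k=O(\log h)$, we obtain $T\ge cL^2/\log h$. \qed

\section{Proof of Lemma~\ref{lem:large}}\label{app:large}
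When $d$ is large, a parent can afford to ignore a few children, and the frontier need not be monotone. We compare it with a high quantile of the children's frontiers.

For a non-leaf sensor $p$, let $g_p$ be the convex envelope of $F_p$ on $W$, and put
\[
D_p=\int_W\big(\avg{F_v}-g_p\big)=\int_W\big(\avg{F_v}-F_p\big)+G_W(F_p).
\]
The integrands are nonnegative by \eqref{eq:sub}. Telescoping, Lemma~\ref{lem:gain} and the uniform bound on the profiles give $\EE\sum_{i<L}D_{V_i}=O(1)$. Let $\theta_p$ be the smallest multiple of $1/d$ that is strictly larger than $16D_p/(\eta\omega)$. Since $d\ge h\ge L$,
\begin{equation}\label{eq:theta}
\EE\sum_{i<L}\theta_{V_i}=O(1).
\end{equation}

\textbf{Step 1: The frontier advances.} Let $p$ be good with $\theta:=\theta_p\le1/100$, and write $g=g_p$, so that $|g|\le\eta$. Let $S$ be a set of $\theta d$ good children, and let $t=\min_{v\in S}t_v$. We show that
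\begin{equation}\label{eq:advance}
t_p\ge t+1/\theta .
\end{equation}
Let $A$ be the set of $x\in W$ that are at distance at least $\omega/8$ from both ends and satisfy $\avg{F_v(x)}-g(x)\le\eta\theta$. By Markov's inequality, $|A|\ge3\omega/4-\omega/16=11\omega/16$. If $x\in A$ and $|z-x|\le\theta\omega$, then $z\in W^\circ$. Since the members of $S$ are good, Lemma~\ref{lem:wait}(ii) gives
\begin{equation}\label{eq:rest}
\frac1d\sum_{v\notin S}F_v(x)\le g(x)+2\eta\theta\le g(z)+66\eta\theta .
\end{equation}

For each $v\in S$ fix a message $s_v$ with time at least $t$ that covers a point $\hat x_v$. Given $x\in A$, let each $v\notin S$ use a message $s_v$ attaining $F_v(x)$. Suppose that the second alternative of Lemma~\ref{lem:wait}(i) held for this tuple. Take $x_v=x$ for $v\notin S$ and $z=\avg{x_v}$, so that $|z-x|\le\theta\omega$. Then \eqref{eq:penalty} and \eqref{eq:rest} would give
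\[
g(z)\le F_p(z)\le g(z)+\theta(68\eta-\gamma\omega/4)<g(z).
\]
So the tuple is absorbed by a message $s$ with $\tau(s)\ge t$. At the point $z=(1-\theta)x+\frac1d\sum_{v\in S}\hat x_v$, inequalities \eqref{eq:absorb} and \eqref{eq:rest} give
\[
0\le e_s(z)-g(z)\le68\eta\theta .
\]
In particular, $s$ covers $z$.

As $x$ ranges over $A$, these points $z$ fill a subset of $W^\circ$ of measure $(1-\theta)|A|>2\omega/3$. A part of measure at least $\omega/6$ lies outside $X_p(t_p+1)$, and there the time of $s$ lies in $[t,t_p]$. Hence $t_p\ge t$, and Lemma~\ref{lem:wait}(ii) yields
\[
2(t_p-t+1)\cdot\frac{4\cdot68\eta\theta}{\gamma}\ge\frac\omega6 .
\]
With $\eta=10^{-4}\gamma\omega$ this gives $t_p-t+1\ge3/\theta$, and \eqref{eq:advance} follows.

\textbf{Step 2: Conclusion.} Call a step of the descent from $p$ to $v$ \emph{exceptional} if both sensors are good and $t_v>t_p-1/\theta_p$. If $\theta_p\le1/100$, then by \eqref{eq:advance} fewer than $\theta_pd$ children give an exceptional step. So in all cases the step from $p$ is exceptional with probability at most $100\,\theta_p$. By \eqref{eq:theta}, the expected number of exceptional steps among the first $L$ is $O(1)$.

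By \eqref{eq:good}, \eqref{eq:theta} and Markov's inequality, there is a constant $c_1$ such that for all large $h$ some path $V_0,\dots,V_L$ consists of good sensors, has at most $c_1$ exceptional steps, and satisfies $\sum_{i<L}\theta_{V_i}\le c_1$. Along this path the frontier stays in $[1,T]$. It rises by at most $T$ at an exceptional step and falls by at least $1/\theta_{V_i}$ at every other step. By the Cauchy--Schwarz inequality,
\[
(c_1+1)\,T\ \ge\sum_{i\text{ not exceptional}}\frac1{\theta_{V_i}}\ \ge\ \frac{(L-c_1)^2}{c_1}.
\]
Since $L\to\infty$, we obtain $T\ge cL^2$. \qed

\end{document}
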